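\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cconv}{\overline{conv}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bary}{bar}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

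\title{A Converse to the Moreau--Rockafellar Theorem\\ in Abstract Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the subdifferential sum rule of convex analysis survives in \emph{abstract convexity}. Let the abstract linear functions form a normed space with pointwise compact unit ball, and let their domain be complete and connected in the metric they induce. We prove that the Moreau--Rockafellar theorem can hold in only two cases: (i) the theory is ordinary convex analysis on a convex set, after a change of variables, or (ii) on bounded sets, every Lipschitz function is abstract affine. For bounded domains this is a necessary and sufficient condition, and it also characterizes strong Fenchel duality. As a consequence, a Banach space contains no copy of $\ell_1$ if and only if each closed connected subset on which the sum rule holds is convex. Zero duality gap without dual attainment forces convexity exactly in finite dimensions. The sum rule question of Bui, Burachik, Kruger and Yost for quadratic forms has a negative answer.
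\end{abstract}

\noindent\textbf{AMS classification:} 52A01; 49N15; 46B20; 49J52; 90C26

\section{Introduction}

In \emph{abstract convexity}, the linear functions of convex analysis are replaced by a family $\LL$ of functions on a set $X$, chosen to suit a nonconvex problem; see \cite{PalRol,Rub,Sin}. Conjugates and subdifferentials are defined by the usual formulas, and the Fenchel--Moreau theorem holds for every $\LL$. Results involving two functions behave differently. The Moreau--Rockafellar sum rule and the Fenchel duality theorem rest on the Hahn--Banach theorem, and their validity depends on $\LL$.

Jeyakumar, Rubinov and Wu \cite{JRW} proved that the exact sum rule for the $\eps$-subdifferentials of two abstract convex functions is equivalent to the identity $\epi(f+g)^*=\epi f^*+\epi g^*$. Bui, Burachik, Kruger and Yost \cite{BBKY} assumed this identity only up to closure, deduced an approximate sum rule, and characterized zero duality gap through $\eps$-subdifferentials. They verified their assumption for the functions $x\mapsto ax^2$ on $\R$, and asked whether their sum rule holds for quadratic forms on $\R^n$. Other conditions for calculus rules and duality appear in \cite{IofRub,DSU,BedSyg,GutNev}. These works give sufficient conditions, or criteria to be checked for the functions at hand. As far as we know, they leave open the underlying question: \emph{for which spaces $\LL$ does the Moreau--Rockafellar theorem itself hold?}

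There are two evident examples. One is ordinary convex analysis on a convex set. The other is the space of all Lipschitz functions on a metric space, where the theorem is trivial because one of the two summands is abstract affine. Our main result, Theorem~\ref{main}, shows that on a connected domain there is nothing in between. It applies to every normed space $\LL$ whose unit ball is compact under pointwise convergence, provided the domain is complete and connected in the induced metric. The dimension of $\LL$ is unrestricted, and no separability, smoothness or compactness of the domain is assumed.

Two consequences are easy to state. First, the sum rule forces all closed connected subsets of a Banach space to be convex precisely when the space contains no copy of $\ell_1$ (Theorem~\ref{banach}). Second, on a compact connected subset of $\R^n$, adding Lipschitz functions to the affine ones always destroys the sum rule, unless all Lipschitz functions are added (Theorem~\ref{euclid}).

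The proof studies compact sets, called \emph{cells}, which behave like the vertex sets of empty simplices. It borrows barycentres and upper envelopes from Choquet theory \cite{Phe}. The example in $\ell_1$ comes from Ciesielski's description of H\"older spaces \cite{Cie}.

Section~\ref{prelim} fixes the setting and rewrites the sum rule as a sandwich property. Section~\ref{finite} treats finite dimensions. Section~\ref{cells} develops the properties of cells, and Section~\ref{class} proves the classification. Section~\ref{appl} contains the consequences and examples, and Section~\ref{open} records some open questions.

\section{Preliminaries}\label{prelim}

All vector spaces are real. We write $\R_{+\infty}:=\R\cup\{+\infty\}$ and $t^+:=\max\{t,0\}$, and $B(x,r)$ denotes a closed ball.

\subsection{Normed Spaces of Abstract Linear Functions}

Let $\LL$ be a vector space of real functions on a nonempty set $X$, and let $\HH:=\LL+\R$ be the space of \emph{abstract affine} functions. A function $f:X\to\R_{+\infty}$ is \emph{$\HH$-convex} if it is the supremum of a subfamily of $\HH$. For $l\in\LL$, $x\in\dom f$ and $\eps\ge0$, set
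\[
f^*(l):=\sup_X\,(l-f),\qquad
\partial_\eps f(x):=\{l\in\LL: f^*(l)+f(x)\le l(x)+\eps\},\qquad \partial f:=\partial_0f.
\]
Let $e(x)$ be the evaluation functional $l\mapsto l(x)$. The following fact is a form of the Dixmier--Ng theorem \cite{Ng}.

\begin{proposition}\label{linearize}
Suppose that $\LL$ has a norm whose closed unit ball is compact under pointwise convergence. Then $e(X)\subset\LL^*$, and $\LL$ is canonically isometric to the dual of the closed linear span $E$ of $e(X)$.
\end{proposition}

\begin{proof}
The unit ball is pointwise bounded, so evaluations are continuous. The natural map $\LL\to E^*$ is injective. It takes the unit ball onto a weak$^*$ compact convex subset of the unit ball of $E^*$ which norms $E$. By separation, this subset is the whole ball.
\end{proof}

The hypothesis holds for finite-dimensional spaces, for reflexive function spaces with continuous evaluations, and for the usual Lipschitz and H\"older spaces. The distance induced on $X$ is
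\[
\norm{e(x)-e(y)}=\sup\{|l(x)-l(y)|:\norm l\le1\}.
\]
After identifying points at distance zero, $X$ is complete exactly when $e(X)$ is closed. We may therefore replace $X$ by $e(X)$ and work in the following setting.

\medskip
\noindent\emph{Unless stated otherwise, $X$ is a nonempty closed subset of a Banach space $E$, and $\LL$ consists of the restrictions to $X$ of the elements of $E^*$.}
\medskip

Conjugates and subdifferentials are always computed over $X$. An \emph{affine function} means a continuous affine function on $E$, and a function is \emph{affine on} a set if it agrees there with an affine function. The $\HH$-convex functions are the restrictions of lower semicontinuous convex functions $E\to\R_{+\infty}$. We denote by $\CC$ the set of Lipschitz convex functions on $E$. Their restrictions are the finite-valued suprema of families in $\HH$ with uniformly bounded linear parts.

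For a compact set $A\subset E$, let $P(A)$ be the set of Borel probability measures on $A$. We write $\mu(\varphi)$ for $\int\varphi\,d\mu$, and $\bary\mu$ for the barycentre of $\mu$. The barycentre map is weak$^*$-to-norm continuous from $P(A)$ onto the compact set $\cconv A$; see \cite{Phe}. Hence, for continuous $\varphi:A\to\R$, the function
\begin{equation}\label{hull}
\widehat\varphi(z):=\max\{\mu(\varphi):\mu\in P(A),\ \bary\mu=z\},\qquad z\in E,
\end{equation}
is concave and upper semicontinuous, with the convention $\max\emptyset=-\infty$.

\subsection{Sum Rules and Duality}

\begin{definition}
The set $X$ has one of the properties below if the corresponding identity holds for every $f\in\CC$ and every lower semicontinuous convex $g:E\to\R_{+\infty}$ with $X\cap\dom g\ne\emptyset$:
\begin{align}
\partial(f+g)(x)&=\partial f(x)+\partial g(x)\quad\text{for all }x\in X\cap\dom g,\tag{SR}\\
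\inf_X\,(f+g)&=\max_{l\in\LL}\{-f^*(l)-g^*(-l)\},\tag{SD}\\
\inf_X\,(f+g)&=\sup_{l\in\LL}\{-f^*(l)-g^*(-l)\},\tag{ZD}\\
\epi(f+g)^*&=\cl(\epi f^*+\epi g^*).\tag{AD}
\end{align}
The closure is taken in $\LL\times\R$, with pointwise convergence on $\LL$.
\end{definition}

These are the sum rule, strong duality, zero duality gap, and the additivity property of \cite{BBKY}. The requirement $f\in\CC$ plays the role of the classical continuity qualification.

Call $(\omega,f)$ a \emph{touching pair} if $f\in\CC$, the function $\omega:E\to\R\cup\{-\infty\}$ is concave and upper semicontinuous, and $\omega\le f$ on $X$ with equality at some point of $X$. An affine function $h$ is \emph{inserted} in the pair if $\omega\le h\le f$ on $X$.

\begin{proposition}\label{basic}
\begin{enumerate}
\item {\rm(SD)} implies {\rm(SR)} and {\rm(ZD)}, and {\rm(ZD)} implies {\rm(AD)}.
\item If $X$ is convex, or if every $f\in\CC$ is affine on $X$, then $X$ has {\rm(SD)}.
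\item $X$ has {\rm(SR)} if and only if an affine function can be inserted in every touching pair.
\item If $X$ has {\rm(SR)}, then so does every nonempty set $X\cap D$ with $D$ closed and convex.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Applied to the pairs $(f-l,g)$, property (ZD) says that $(f+g)^*$ is the infimal convolution of $f^*$ and $g^*$. Since epigraphs of conjugates are closed, (AD) follows. Under (SD) the convolution is exact, which gives (SR).

(ii) If $X$ is convex, set $g=+\infty$ outside $X$ and apply the classical Fenchel duality theorem, in which one function is finite and continuous \cite[Section 2.8]{Zal}. If $f=l+c$ on $X$, then $l$ attains the value required in (SD).

(iii) If $(\omega,f)$ touches at $x$, then $0\in\partial(f-\omega)(x)$. By (SR), there is $l\in\partial f(x)$ with $-l\in\partial(-\omega)(x)$, and $l-l(x)+f(x)$ is inserted. Conversely, let $l\in\partial(f+g)(x)$ and $\omega:=l-g+(f+g-l)(x)$. The pair $(\omega,f)$ touches at $x$. The linear part $l'$ of an inserted function satisfies $l'\in\partial f(x)$ and $l-l'\in\partial g(x)$. The other inclusion in (SR) always holds.

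(iv) Use (iii) after setting $\omega=-\infty$ outside $D$.
\end{proof}

\section{The Finite-Dimensional Case}\label{finite}

In finite dimensions, the additivity property is already enough to force convexity. The first step of the proof shows that $X$ contains certain Radon points of its finite subsets. For the related planar operation of intersecting segments, see \cite{GruKam}.

\begin{theorem}\label{findim}
Suppose that $X$ is connected, lies in a finite-dimensional subspace, and has {\rm(SR)} or {\rm(AD)}. Then $X$ is convex.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $\Delta$ be a simplex with affinely independent vertices $v_0,\dots,v_d\in X$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. The formula
\[
R_\Delta(y):=\frac{\sum_i\lambda_i(y)^+v_i}{\sum_i\lambda_i(y)^+}
\]
defines a continuous retraction of $\aff\Delta$ onto $\Delta$. We claim that $w:=R_\Delta(y)$ belongs to $X$ whenever $y\in X\cap\aff\Delta$. Put
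\[
P:=\conv\{v_i:\lambda_i(y)>0\},\qquad Q:=\conv\big(\{y\}\cup\{v_i:\lambda_i(y)<0\}\big).
\]
Comparison of barycentric coordinates gives $P\cap Q=\{w\}$. Let $f:=\dist(\cdot,P)$, and let $g$ be $0$ on $Q$ and $+\infty$ elsewhere. If $w\notin X$, then $\delta:=\min_{X\cap Q}f>0$.

Under (SR), insert $h$ in the pair $(\delta-g,f)$. Then $h\le0$ at the vertices of $P$ and $h\ge\delta$ at those of $Q$, which is impossible at $w$. To see that (AD) also fails, note that every $(l,r)$ in $\epi f^*$ or $\epi g^*$ satisfies $l(w)\le r$. Since $w\in\conv X$, this inequality is preserved by sums and pointwise limits. It fails for $(0,-\delta)\in\epi(f+g)^*$. The claim follows.

\textbf{Step 2.} Given distinct $a,b\in X$, choose $\Delta$ with $v_0=a$, $v_1=b$ and $\aff\Delta=\aff X$. Then $X\cap\Delta=R_\Delta(X)$ is connected.

If $d\ge2$, this set contains a point at which $\lambda_d=1/2$. Replacing $v_d$ by that point gives a simplex $\Delta_1\subset\Delta$ with the same affine hull, and $X\cap\Delta_1=R_{\Delta_1}(X\cap\Delta)$ is connected. Repetition produces simplices $\Delta_n$ decreasing to the facet $\Delta':=\conv\{v_0,\dots,v_{d-1}\}$. Thus $X\cap\Delta'$ is connected, being a decreasing intersection of compact connected sets. Descending in dimension, we find that $X\cap[a,b]$ is connected, so $[a,b]\subset X$.
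\end{proof}

\section{Cells and Tame Points}\label{cells}

Throughout this section $X$ has (SR). It need not be connected.

\subsection{Interpolation on Cells}

\begin{definition}
A nonempty compact set $S\subset X$ is a \emph{cell} if every $\mu\in P(S)$ with $\bary\mu\in X$ is a Dirac measure.
\end{definition}

Nonempty closed subsets of cells are cells. An affinely independent finite set $S\subset X$ is a cell if and only if $X\cap\conv S=S$.

\begin{proposition}\label{contact}
Let $S$ be a cell.
\begin{enumerate}
\item For every $f\in\CC$, there is an affine function $h$ with $h\le f$ on $X$ and $h=f$ on $S$.
\item If $S=\{x_1,\dots,x_N\}$, there are affine functions $h_1,\dots,h_N$ such that
\begin{equation}\label{cover}
h_i(x_j)=\delta_{ij}-1\quad\text{for all }i,j,\qquad \max_i h_i\ge0\quad\text{on }X.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\omega$ be the envelope \eqref{hull} of $f|_S$. It equals $f$ on $S$ and $-\infty$ on $X\setminus S$. Insert $h$ in $(\omega,f)$.

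(ii) Since $x_i\notin\conv(S\setminus\{x_i\})$, some affine function equals $1$ at $x_i$ and is nonpositive on the rest of $S$. Applying (i) to its positive part gives an affine $\lambda_i$ with $\lambda_i(x_j)=\delta_{ij}$. Now apply (i) to $\max_i\lambda_i$ to obtain $h$, and put $h_i:=\lambda_i-h$.
\end{proof}

The second assertion of the next lemma is a familiar way of finding $\ell_1$ in a Lipschitz-free space; cf.\ \cite{CDW}.

\begin{lemma}\label{free}
Let $S\subset E$ be nonempty, and suppose that every $f\in\CC$ is affine on $S$.
\begin{enumerate}
\item Every Lipschitz function on $S$ is affine on $S$.
\item Let $y,y_n\in S$, and suppose that $r_n:=\norm{y_n-y}$ satisfies $0<r_{n+1}\le r_n/2$. Then the vectors $(y_n-y)/r_n$ are equivalent to the unit vector basis of $\ell_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Translate so that $0\in S$, and let $Z$ be the closed linear span of $S$. For $t\in\ell_1(S)$, the function $\sum_{s\in S}t_s(\norm{\cdot-s}-\norm s)$ vanishes at $0$ and is a difference of two members of $\CC$. It therefore agrees on $S$ with a unique $Tt\in Z^*$. The linear map $T$ has closed graph, so it is bounded. By the Hahn--Banach theorem, there are affine functions $a_s$, with a common Lipschitz constant, such that $a_s=\norm{\cdot-s}$ on $S$. If $\varphi$ is $1$-Lipschitz on $S$, then $\sup_{s\in S}(\varphi(s)-a_s)$ agrees with $\varphi$ on $S$ and belongs to $\CC$. Hence $\varphi$ is affine on $S$.

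(ii) For $m>n$, we have $r_n+r_m\le3(r_n-r_m)\le3\norm{y_n-y_m}$. So, for $t\in\ell_\infty$, the values $\varphi(y):=0$ and $\varphi(y_n):=t_nr_n$ define a Lipschitz function. By (i), applied to $\{y,y_1,y_2,\dots\}$, the operator $l\mapsto(l(y_n-y)/r_n)_n$ maps $E^*$ onto $\ell_\infty$. The open mapping theorem gives the lower $\ell_1$ estimate, and the upper one is the triangle inequality.
\end{proof}

\subsection{Enlarging a Cell}

For an affine function $u$ and $x\in X$, let
\[
|u|_x:=\limsup_{X\ni y\to x,\ y\ne x}\frac{|u(y)-u(x)|}{\norm{y-x}},
\]
with $|u|_x:=0$ if $x$ is isolated in $X$. This is a seminorm in $u$.

\begin{definition}\label{tame}
A point $x\in X$ is \emph{tame} if there are a neighbourhood $U$ of $x$ in $X$ and a finite set $F\subset X$ containing $x$ such that
\[
\sup_U|u|\le|u|_x\quad\text{for every affine function $u$ vanishing on $F$}.
\]
\end{definition}

Every point of a convex set is tame. At a point which is not tame, cells can be enlarged indefinitely.

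\begin{proposition}\label{growth}
Let $S$ be a finite cell, and suppose that $x\in S$ is not tame. Then there are distinct points $y_n\in X\setminus S$ converging to $x$ such that $S\cup\{y_1,y_2,\dots\}$ is a cell.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We show that, for each $\eps\in(0,1]$, some $q\in X\setminus S$ with $\norm{q-x}\le\eps$ makes $S\cup\{q\}$ a cell. Suppose that this fails for some $\eps$. Write $S=\{x_1,\dots,x_N\}$ with $x_1=x$, and take the functions in \eqref{cover}. Let $L$ be a Lipschitz constant of $h_1$, and put
\[
C:=1+L\diam S,\qquad U:=\{y\in X: C\norm{y-x}<\eps,\ h_j(y)<0\text{ for all }j\ge2\}.
\]
Fix $y\in U\setminus\aff S$, and let $Y:=\big(X\cap\conv(S\cup\{y\})\big)\setminus S$. Each $q\in Y$ is a unique convex combination $q=\tau y+\sum_k\beta_kx_k$, and $\tau>0$ because $S$ is a cell. For $j\ge2$ we have $h_j(q)\le\tau h_j(y)<0$. Consequently,
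\[
0\le h_1(q)=\tau h_1(y)-\sum_{k\ge2}\beta_k,
\]
and so
\begin{equation}\label{near}
\norm{q-x}\le\tau\norm{y-x}+\diam S\sum_{k\ge2}\beta_k\le C\tau\norm{y-x}\le\eps\tau.
\end{equation}

If $\inf_Y\tau>0$, then $Y$ is compact and $\tau$ is minimal at some $q\in Y$. The simplex $\conv(S\cup\{q\})$ then meets $X$ only in its vertices, contrary to our assumption. Hence there are $q_n\in Y$ with $\tau_n\to0$, and $q_n\to x$ by \eqref{near}. For any affine $u$ vanishing on $S$,
\[
|u(y)|=\frac{|u(q_n)|}{\tau_n}\le\frac{|u(q_n)|}{\norm{q_n-x}}.
\]
Thus $|u(y)|\le|u|_x$. The same inequality is trivial for $y\in U\cap\aff S$. This makes $x$ tame, a contradiction.

\textbf{Step 2.} Starting from $S_0:=S$, use Step 1 to choose cells $S_n=S_{n-1}\cup\{y_n\}$ with $y_n\notin S_{n-1}$ and $\norm{y_n-x}\le1/n$. Attach functions \eqref{cover} to each cell as it is constructed. Take $y_n$ so close to $x$ that $|h(y_n)-h(x)|\le1/k$ whenever $1\le k<n$ and $h$ is attached to $S_k$.

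The set $S_\infty:=\bigcup_nS_n$ is compact. Let $\mu\in P(S_\infty)$ have its barycentre in $X$, and obtain $\mu_k\in P(S_k)$ by moving the mass of $\{y_n:n>k\}$ to $x$. One of the functions $h_i$ attached to $S_k$ is nonnegative at $\bary\mu$. For the corresponding point $x_i\in S_k$,
\[
0\le\mu(h_i)\le\mu_k(h_i)+1/k=\mu_k(\{x_i\})-1+1/k.
\]
The mass moved tends to zero as $k\to\infty$. So $\mu$ has atoms of mass arbitrarily close to $1$, and is a Dirac measure.
\end{proof}

\subsection{Barycentric Relations}

The next lemma combines countably many affine minorants in a single application of the sum rule.

\begin{lemma}\label{series}
Suppose that $X$ is bounded, $f\in\CC$ and $p\in X$. Let $a_n$, $n\ge1$, be affine functions with $a_n\le f$ on $X$ and $a_n(p)=f(p)$. Then there is an affine function $h$ such that
\[
h(p)=f(p),\qquad h\ge\sum_{n\ge1}2^{-n}a_n\quad\text{on }X.
\]
\end{lemma}

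\begin{proof}
Let $c:=\sup_Xf$. The functions $c-a_n$ are nonnegative on $\cconv X$. Define $\omega:=c-\sum_n2^{-n}(c-a_n)$ on that set, and $\omega:=-\infty$ elsewhere. Then $\omega$ is concave and upper semicontinuous, and $(\omega,f)$ touches at $p$. Insert $h$.
\end{proof}

We say that $p\in X$ \emph{depends on} $y\in X\setminus\{p\}$ if $p$ is the barycentre of a compactly supported probability measure on $X$ having an atom at $y$.

\begin{proposition}\label{depend}
If $\{p,y\}$ is a cell and $p$ depends on $y$, then $y$ is tame.
\end{proposition}

\begin{proof}
Let $p=\bary\mu$, where $A\subset X$ is compact, $\mu\in P(A)$ and $\mu(\{y\})>0$. If $y$ is not tame, Proposition~\ref{growth} gives a cell $S=\{p,y,y_1,y_2,\dots\}$ with $0<r_n:=\norm{y_n-y}\to0$. Replace $X$ by $X\cap\cconv(A\cup S)$. By Proposition~\ref{basic}(iv), we may thus assume that $X$ is compact.

Choose an affine $\lambda$ with $\lambda(p)=-1$ and $\lambda(y)=1$. After passing to a subsequence, $\lambda(y_n)\ge0$ and $r_{n+1}\le r_n/2$ for all $n$. Proposition~\ref{contact}(i), Lemma~\ref{free}(ii) and the Hahn--Banach theorem provide affine functions $u_n$, with a common Lipschitz constant, such that
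\begin{equation}\label{biorth}
u_n(y)=0,\qquad u_n(y_m)=r_n\delta_{nm}.
\end{equation}
By the Arzel\`a--Ascoli theorem, there are $n_1<n_2<\cdots$ with $|u_{n_{2k}}-u_{n_{2k+1}}|\le8^{-k}$ on $X$. Keep only the terms $y_{n_{2k}}$ of the sequence, and use these differences as the new functions $u_k$. After relabelling, \eqref{biorth} still holds, and $|u_n|\le8^{-n}$ on $X$.

Put $f:=(\lambda+1)^+$ and $f_n:=(\lambda+8^nu_n)^+$. Then $0\le f_n\le f$ on $X$ and $f(p)=0$. Proposition~\ref{contact}(i) gives affine functions $a_n\le f_n$ on $X$ with
\[
a_n(p)=0,\qquad a_n(y)=\lambda(y),\qquad a_n(y_m)=\lambda(y_m)+8^nr_n\delta_{nm}.
\]
By Lemma~\ref{series}, there is an affine $h$ with $h(p)=0$ and $h\ge\omega:=\sum_n2^{-n}a_n$ on $X$. The $a_n$ are uniformly bounded above on $X$, so monotone convergence gives
\[
\mu(\omega)=\sum_n2^{-n}a_n(p)=0=\mu(h).
\]
Since $y$ is an atom, $h(y)=\omega(y)=\lambda(y)$. On the other hand, $h(y_n)\ge\omega(y_n)=\lambda(y_n)+4^nr_n$. This contradicts the Lipschitz continuity of $h-\lambda$.
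\end{proof}

\section{Connected Sets with the Sum Rule}\label{class}

We continue to assume that $X$ has (SR).

\subsection{Unique Continuation from Tame Points}

For $x\in X$, let $I_x$ be the space of affine functions which vanish on some neighbourhood of $x$ in $X$. Let $V_x\subset E$ be their common zero set, a closed affine subspace.

\begin{lemma}\label{continuation}
If $x$ is tame, then $X\cap V_x$ is open in $X$. In particular, $X\subset V_x$ if $X$ is connected.
\end{lemma}

\begin{proof}
Take $U$ and $F$ from Definition~\ref{tame}. The members of $I_x$ vanishing on $F$ vanish on $U$, and they form a subspace of finite codimension in $I_x$. Hence $X\cap B(x,2r)\subset V_x$ for some $r>0$. It follows that $I_x$ is the Banach space of all affine functions vanishing on $V_x$.

Suppose that $y_n\in X\setminus V_x$ and $y_n\to y\in V_x$, with $\norm{y_n-y}\le1$. By Baire's theorem, some $u\in I_x$ is nonzero at every $y_n$. After taking a subsequence and possibly changing sign, $u(y_n)>0$ for all $n$. Define
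\[
\omega:=\inf\big\{\alpha u+\beta:\ \alpha,\beta\ge0,\ \ \alpha u(y_n)+\beta\ge\norm{y_n-y}^{1/2}\text{ for all }n\big\}.
\]
This function is concave and upper semicontinuous, and $\omega\le1$. Every $\beta>0$ is allowed for a sufficiently large $\alpha$, so $\omega=0$ on $V_x$.

Let $f:=r^{-1}\dist(\cdot,B(x,r))$. Then $\omega\le f$ on $X$, and both functions vanish on $X\cap B(x,r)$. An inserted function $h$ belongs to $I_x$, so $h(y)=0$. But $h(y_n)\ge\norm{y_n-y}^{1/2}$ for all $n$, which is impossible.
\end{proof}

\begin{lemma}\label{relation}
Suppose that $X$ is connected, $a\in X$ is tame, and $b\in X\setminus\{a\}$. For every neighbourhood $U$ of $a$ in $X$, there are $p\in U$, $t\in(0,1)$ and a probability measure $\nu$ with compact support in $U$ such that
\[
p=(1-t)\bary\nu+tb.
\]
\end{lemma}

\begin{proof}
Choose $r>0$ with $X\cap B(a,2r)\subset U$ and $2r<\norm{a-b}$. Lemma~\ref{continuation} gives $b\in V_a$. By separation, $b$ lies in the closed affine hull of $X\cap B(a,r/k)$ for every $k\ge1$. Pick finite sets $A_k\subset X\cap B(a,r/k)$ with $\dist(b,\aff A_k)<1/k$. Then $A:=\{a\}\cup\bigcup_kA_k$ is compact, and $b$ lies in its closed affine hull.

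Let $\varphi$ be $0$ on $A$ and $1$ at $b$, and form $\widehat\varphi$ as in \eqref{hull}. If $\widehat\varphi(p)>0$ for some $p\in X\cap B(a,2r)$, the conclusion follows. Otherwise $\widehat\varphi\le r^{-1}\dist(\cdot,B(a,r))$ on $X$, and both sides vanish on $A$. An inserted function then vanishes on $A$ and is at least $1$ at $b$, a contradiction.
\end{proof}

\begin{proposition}\label{nogap}
If $X$ is connected, then no tame point belongs to a two-point cell.
\end{proposition}

\begin{proof}
Suppose that $\{a,b\}$ is a two-point cell and $a$ is tame. Take $h_1,h_2$ from \eqref{cover} with $x_1=a$ and $x_2=b$, and let $L$ be a Lipschitz constant of both.

\textbf{Step 1.} We show that $b$ is tame. By Lemma~\ref{relation}, some $p\in X$ with $h_2(p)<0$ depends on $b$. We have $h_2<0$ on $[p,b)$ and $h_1<0$ near $b$. Hence $b$ is isolated in $X\cap[p,b]$, by \eqref{cover}. Let $p'$ be the point of $X\cap[p,b)$ nearest to $b$. Then $\{p',b\}$ is a cell and $p'$ depends on $b$, so Proposition~\ref{depend} applies.

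\textbf{Step 2.} Choose neighbourhoods $U_a,U_b$ and a single finite set $F\supset\{a,b\}$ for which Definition~\ref{tame} holds at both points. Let $m$ be the number of points of $F$.

Since $X$ is not convex, Theorem~\ref{findim} shows that $\aff X$ is infinite-dimensional. So is $\aff U_b$, because $X\subset V_b$. We can therefore choose $b_0,\dots,b_m\in U_b$ and affine functions $u_0,\dots,u_m$ such that
\[
u_j=0\text{ on }F,\qquad u_j(b_i)=\delta_{ij}.
\]
Applying Lemma~\ref{relation} to $a$ and each $b_j$, we obtain a constant $C$ such that
\begin{equation}\label{control}
|k(b_j)|\le C\sup_{U_a}|k|\quad\text{for all affine $k$ and all }j.
\end{equation}

\textbf{Step 3.} Fix $M>0$, and put
\[
f_j:=\max\{h_1,\ Mu_j+h_2\},\qquad \omega_j:=\min\{-h_1,\ Mu_j-h_2\}.
\]
On $X$ we have $f_j-\omega_j\ge2\max\{h_1,h_2\}\ge0$, and both $f_j$ and $\omega_j$ vanish at $a$ and $b$. Insert $k_j$ in $(\omega_j,f_j)$. The first entries of the maximum and minimum are active near $a$, and the second entries are active near $b$. Thus, on $X$, we have $|k_j|\le h_1$ near $a$ and $|k_j-Mu_j|\le h_2$ near $b$. Hence
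\[
|k_j|_a\le L,\qquad |k_j-Mu_j|_b\le L.
\]
Choose $c_0,\dots,c_m$ with $\sum_j|c_j|=1$ such that $k:=\sum_jc_jk_j$ vanishes on $F$. Tameness gives
\[
\sup_{U_a}|k|\le L,\qquad \sup_{U_b}\Big|k-M\sum_jc_ju_j\Big|\le L.
\]
Evaluating at $b_j$ and using \eqref{control}, we get $M|c_j|\le(C+1)L$. So $M\le(m+1)(C+1)L$. The right-hand side does not depend on $M$, a contradiction.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{main}
Let $X$ be a nonempty closed connected subset of a Banach space. If $X$ has {\rm(SR)}, then one of the following holds:
\begin{enumerate}
\item $X$ is convex;
\item every Lipschitz function on a bounded subset of $X$ is the restriction of a continuous affine function.
\end{enumerate}
If $X$ is bounded, then {\rm(SR)}, {\rm(SD)} and the condition ``{\rm(i)} or {\rm(ii)}'' are equivalent.
\end{theorem}

\begin{proof}
The last assertion follows from the first and Proposition~\ref{basic}. Assume (SR).

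\medskip
\textbf{Case 1.} \emph{Some $a\in X$ is tame.} Suppose that $[a,b]\not\subset X$ for some $b\in X$. Let $(p,y)$ be a component of $[a,b]\setminus X$, with $p$ nearer to $a$. Then $\{p,y\}$ is a cell, so $p\ne a$ by Proposition~\ref{nogap}. Thus $p\in(a,y)$ depends on $y$, and $y$ is tame by Proposition~\ref{depend}. This contradicts Proposition~\ref{nogap}.

Hence $X$ is star-shaped about $a$. For $b,c\in X$, the set $X\cap\aff\{a,b,c\}$ is therefore connected. It has (SR), so it is convex by Theorem~\ref{findim}. This proves (i).

\medskip
\textbf{Case 2.} \emph{No point of $X$ is tame.} We prove (ii) in three steps.

\textbf{Step 1.} \emph{$X$ contains no nondegenerate segment.} Suppose that $J\subset X$ is such a closed segment, with midpoint $y$. Proposition~\ref{growth}, applied to $\{y\}$, gives a cell $Y=\{y,y_1,y_2,\dots\}$ with $y\ne y_n\to y$. No $y_n$ lies on $\aff J$, since $\{y,y_n\}$ is a cell. Put $X':=X\cap\cconv(J\cup Y)$.

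Let $q\in X'\setminus\aff J$, and write $q=\bary\nu$ with $\nu\in P(J\cup Y)$. Consider the triangle $T:=\conv(J\cup\{q\})$ and the function $f:=\dist(\cdot,T)$. There is an affine $h\le f$ on $X$ with $h=f$ on $Y$. Since $h\le0$ on $J$ and $h(y)=0$, we also have $h=0=f$ on $J$. Consequently,
\[
\nu(f)=\nu(h)=h(q)\le f(q)=0.
\]
So $\nu$ is carried by $T$. Its barycentre is the vertex $q$, so it is the Dirac measure at $q$, and $q\in Y$.

We have shown that $X'\subset\aff J\cup Y$. An endpoint $x$ of $J$ therefore has a neighbourhood in $X'$ contained in $\aff J$. Relative to $X'$, the point $x$ is tame (take for $F$ the endpoints of $J$), and $V_x=\aff J$. By Lemma~\ref{continuation}, $X'\cap\aff J$ is open in $X'$. This contradicts $y_n\to y$.

\textbf{Step 2.} \emph{Every nonempty finite subset of $X$ is a cell.} Otherwise some $x\in X$ is the barycentre of a finitely supported probability measure on $X$ which is not a Dirac measure. Then $x$ lies in the relative interior of the convex hull $P$ of its support. Choose $b\ne x$ in that support.

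By Step 1, $[x,b]\setminus X$ has a component $(p,y)$, with $p$ nearer to $x$. The point $p$ lies in the relative interior of $P$, and $y\in P$. So $p$ is a convex combination of $y$ and the vertices of $P$, with positive weight on $y$. As $\{p,y\}$ is a cell, Proposition~\ref{depend} makes $y$ tame, a contradiction.

\textbf{Step 3.} \emph{Passage to bounded sets.} From now on we use only (SR) and the conclusion of Step 2. Both pass to the intersection of $X$ with a closed ball, so we may assume that $X$ is bounded. We claim that, for each $x\in X$, there is a constant $K_x$ such that
\begin{equation}\label{moment}
\mu(\norm{\cdot-x})\le K_x\norm{\bary\mu-x}
\end{equation}
for all finitely supported probability measures $\mu$ on $X$.

Suppose not, and put $f:=\norm{\cdot-x}$. We construct such measures $\mu_n$, with barycentres $z_n$, and affine functions $a_n$, with Lipschitz constants $L_n$. At stage $n$, first choose $\mu_n$ with
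\[
\mu_n(f)>2^n\Big(n+\sum_{k<n}L_k\Big)\norm{z_n-x}.
\]
Then use Step 2 and Proposition~\ref{contact}(i) to choose $a_n\le f$ on $X$, with equality at $x$ and on the supports of $\mu_1,\dots,\mu_n$. For $k\ge n$ we have $\mu_n(a_k)=\mu_n(f)\ge0$, and for $k<n$ we have $\mu_n(a_k)=a_k(z_n)\ge-L_k\norm{z_n-x}$. The function $h$ given by Lemma~\ref{series} therefore satisfies $h(x)=0$ and
\[
h(z_n)=\mu_n(h)\ge2^{-n}\mu_n(f)-\sum_{k<n}L_k\norm{z_n-x}>n\norm{z_n-x}
\]
for every $n$. This is impossible, which proves \eqref{moment}.

Now let $f\in\CC$ be arbitrary, with Lipschitz constant $L$. By \eqref{moment},
\[
\mu(f)\le f(x)+LK_x\norm{\bary\mu-x}
\]
for all $x\in X$ and all finitely supported probability measures $\mu$ on $X$. Hence the closed convex hull of $\{(x,t):x\in X,\ t\le f(x)\}$ is the hypograph of an upper semicontinuous concave function $\omega<+\infty$ with $\omega=f$ on $X$. Insertion in $(\omega,f)$ shows that $f$ is affine on $X$. Lemma~\ref{free}(i) now gives (ii).
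\end{proof}

\begin{remark}
Neither connectedness nor closedness can be dropped. The set $\{0,1,2\}\subset\R$ has (SR), as one sees by interpolating a touching pair linearly. The set $\R^2\setminus\{0\}$ has (SR), because the inequality in a touching pair extends to the origin along the segment from a touching point. Neither set satisfies (i) or (ii).
\end{remark}

\section{Consequences for Nonconvex Duality}\label{appl}

We first identify the spaces in which duality characterizes convexity.

\begin{theorem}\label{banach}
Let $E$ be a Banach space.
\begin{enumerate}
\item Every closed connected subset of $E$ with {\rm(SR)} is convex if and only if $E$ contains no isomorphic copy of $\ell_1$. The same holds with {\rm(SD)} in place of {\rm(SR)}.
\item Every closed connected subset of $E$ with {\rm(AD)} is convex if and only if $\dim E<\infty$. The same holds with {\rm(ZD)} in place of {\rm(AD)}.
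\end{enumerate}
\end{theorem}

\begin{proof}
(i) A nonconvex closed connected set has no isolated points. If it has (SR), then Theorem~\ref{main} and Lemma~\ref{free}(ii) produce a copy of $\ell_1$.

For the converse, it suffices, by the Hahn--Banach theorem and Proposition~\ref{basic}, to find a nonconvex arc in $\ell_1$ on which every Lipschitz function is affine. We follow \cite{Cie}. For $n\ge0$ and $0\le k<2^n$, let $\Lambda_{n,k}$ be the symmetric hat function of height $1$ on $[k2^{-n},(k+1)2^{-n}]$. Put
\[
\gamma(t):=\big(t,\ (2^{-n/2}\Lambda_{n,k}(t))_{n,k}\big)\in\ell_1,\qquad 0\le t\le1.
\]
The image of $\gamma$ is the graph of a nonaffine map, so it is not convex. The estimate
\[
\sum_k|\Lambda_{n,k}(t)-\Lambda_{n,k}(s)|\le\min\{2,\ 2^{n+1}|t-s|\}
\]
shows that $\gamma$ is $\frac12$-H\"older. If $f$ is Lipschitz on its image, then $\varphi:=f\circ\gamma$ is $\frac12$-H\"older too. In the Faber--Schauder expansion
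\[
\varphi(t)=\varphi(0)+(\varphi(1)-\varphi(0))t+\sum_{n,k}c_{n,k}\Lambda_{n,k}(t),
\]
the coefficient $c_{n,k}$ is the value of $\varphi$ at the midpoint of the corresponding interval minus the mean of its values at the endpoints. Hence the numbers $2^{n/2}c_{n,k}$ are bounded, and $f$ is affine on the arc.

(ii) One implication is Theorem~\ref{findim}. If $\dim E=\infty$, take a biorthogonal system $(e_n,e_n^*)$ with $\norm{e_n}=1$, and let
\[
X:=\Big\{\sum_{n\ge1}2^{-n}t^ne_n:\ 0\le t\le1\Big\}.
\]
This arc is not convex, and $\HH$ contains all polynomials in $t$. Given $f\in\CC$ and $\eps>0$, the Weierstrass theorem provides $l\in\LL$ and $c\in\R$ with $f-\eps\le l+c\le f$ on $X$. Then $-f^*(l)-g^*(-l)\ge\inf_X(f+g)-\eps$ for every $g$. So $X$ has (ZD), and hence (AD).
\end{proof}

\begin{remark}
If $E$ contains $\ell_1$, then $E^*$ has $\ell_\infty$ as a quotient. Suppose that the space $\LL$ in Proposition~\ref{linearize} is separable or reflexive, and that $e(X)$ is closed and connected. It follows that (SR) and (SD) are each equivalent to the convexity of $e(X)$. In particular, both fail for the Hilbert space of any continuous strictly positive definite kernel on a compact connected space with more than one point, since its evaluations are linearly independent.
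\end{remark}

For compact subsets of $\R^n$, no norm or closedness assumption on $\LL$ is needed.

\begin{theorem}\label{euclid}
Let $X\subset\R^n$ be nonempty, compact and connected. Let $\LL$ be any vector space of Lipschitz functions on $X$ containing the coordinate functions. The sum rule
\[
\partial(f+g)(x)=\partial f(x)+\partial g(x),\qquad x\in\dom g,
\]
holds for all $\HH$-convex $f,g$ with $f$ Lipschitz if and only if one of the following holds:
\begin{enumerate}
\item $X$ is convex and $\HH$ consists of the ordinary affine functions;
\item $\HH$ consists of all Lipschitz functions on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), $f$ extends to a Lipschitz convex function on $\R^n$, and the classical theorem applies. In case (ii), $f\in\HH$, and the sum rule is immediate.

Conversely, assume the sum rule. Fix $x_0\in X$, give $\LL_0:=\{h\in\HH:h(x_0)=0\}$ the Lipschitz norm, and put $E:=\LL_0^*$. The evaluation map $e:X\to E$ is an isometry. By Goldstine's theorem and equicontinuity, each element of $E^*$ is, on $e(X)$, a uniform limit of members of $\LL_0$. Hence $g\circ e$ is $\HH$-convex for every lower semicontinuous convex $g:E\to\R_{+\infty}$. The argument of Proposition~\ref{basic}(iii) now inserts a member of $\HH$ in every touching pair for $e(X)$. So $e(X)$ has (SR), and Theorem~\ref{main} applies.

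If $e(X)$ is convex, then for $x,y\in X$ and $t\in[0,1]$ there is $z\in X$ with $h(z)=(1-t)h(x)+th(y)$ for all $h\in\HH$. The coordinate functions give $z=(1-t)x+ty$, and (i) follows. Otherwise, for every Lipschitz $\varphi$ on $X$, both $\varphi$ and $-\varphi$ are $\HH$-convex. The sum rule gives $0\in\partial\varphi(x_0)+\partial(-\varphi)(x_0)$, which means that $\varphi\in\HH$.
\end{proof}

We finish with the sum rule in the first open question of \cite{BBKY}.

\begin{example}
Let $\LL$ be the space of quadratic forms $x\mapsto x^TAx$ on $\R^n$. The evaluation map is $e(x)=xx^T$, and its image is closed and connected. For $n=1$ the image is a half-line, so the example in \cite[Section 5]{BBKY} is ordinary convex analysis in the variable $x^2$. For $n\ge2$ the image is not convex, and (AD) fails by Theorem~\ref{findim}.

For $n\ge2$, an explicit pair also violates the approximate sum rule of \cite{BBKY},
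\begin{equation}\label{approx}
\partial_\eps(f+g)(x)=\bigcap_{\eta>0}\cl\bigcup_{\substack{\eps_1,\eps_2\ge0\\ \eps_1+\eps_2=\eps+\eta}}\big(\partial_{\eps_1}f(x)+\partial_{\eps_2}g(x)\big).
\end{equation}
Take $f(x):=|x_1^2-x_2^2|$ and $g(x):=2|x_1x_2|$. The form $x_1^2+x_2^2$ belongs to $\partial(f+g)(0)$. By homogeneity, every $\eps$-subgradient of $f$ or $g$ at $0$ is a minorant of that function. Testing it on the zeros of that function gives $A_{11}+A_{22}\le0$. This inequality survives sums and pointwise limits, so \eqref{approx} fails at $0$.
\end{example}

\section{Open questions}\label{open}

\begin{enumerate}
\item[1.] As in the classical theorem, the function $g$ in (SR) is only lower semicontinuous, and our proof uses this freedom. Does Theorem~\ref{banach}(i) remain true if the sum rule is assumed only for pairs of Lipschitz convex functions?
\item[2.] Which unbounded sets satisfying alternative (ii) of Theorem~\ref{main} have (SR)?
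\item[3.] The framework of \cite{BBKY} also allows $\LL$ to be a convex cone. What replaces Theorem~\ref{main} in that setting?
\end{enumerate}

\end{document}
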